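\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\cC{\mathcal{C}}
\def\cO{\mathcal{O}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Coupled processors with three or more queues]{Explicit solution of a class of coupled processor models with three or more queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the Laplace transform of the stationary joint workload for a class of coupled processor models with any number of queues, independent Poisson arrivals and general job sizes with finite means. The queues form two pools, which interact like the two queues of a Generalized Processor Sharing (GPS) system, work-conserving or not. Each pool has one or two servers, which select its queues in opposite priority orders, and the capacity borrowed from the other pool goes to the first server. Under an explicit stability condition, the transform follows from that of two queues by a finite recursion, made of contour integrals and a scalar Riemann-Hilbert problem which we solve. The class contains all three-queue systems with guaranteed rates in which unused capacity is assigned in one fixed priority order, as well as GPS between two groups of priority queues. We also obtain the stationary law for any number of guaranteed rates when each server takes its newest job first and, if it has none, helps the oldest job in the system. GPS with proportional redistribution among three or more queues is not covered.
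\end{abstract}

\maketitle

\section{Introduction}

In a coupled processor model, several queues are served in parallel at rates which depend on the set of nonempty queues. The main example is Generalized Processor Sharing (GPS), where each queue has a guaranteed rate and lends it to the others when it is empty. The case of two queues is well understood. It was solved for exponential job sizes by Fayolle and Iasnogorodski \cite{FI} (see also \cite{KMM,GP}), for general job sizes by Cohen and Boxma \cite{CB}, and for L\'evy inputs by Boxma and Ivanovs \cite{BI}. Our starting point is the paper by Guillemin \cite{G}, who computes the generating function, the empty queue probability and the tail asymptotics of a two-queue GPS system in which part of the lent capacity is lost.

These solutions rest on a boundary value problem in one complex variable. With three queues, the balance equation contains three unknown functions of two variables, which are related on a surface, and no general method is available; see Cohen \cite{Cohen} for an early study. Results for several queues therefore concern stability \cite{BJL}, heavy traffic \cite{RR} or large deviations \cite{Zhang}. Explicit transforms are known for product forms and for systems in which influence runs in one direction, such as priority queues \cite{DDR}. Apart from product forms, we are not aware of an explicit solution for three coupled processors which all influence one another.

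In this paper we give such a solution, for a class of models with any number $M$ of queues, independent Poisson arrivals and general job sizes. The queues are divided into two ordered pools. In each pool, one server works on the first nonempty queue, and a second server, which may be absent, works on the last one. When a pool is empty, the first server of the other pool is sped up. Thus at most four queues have a guaranteed rate. The class contains the following systems.
\begin{itemize}
\item Three queues have arbitrary guaranteed rates $c_1,c_2,c_3>0$, and all unused capacity goes to the nonempty queue with the smallest index. The rate of each queue then depends on both other queues.
\item Two GPS pairs share a link according to GPS, and each pair directs the capacity that it borrows to a preferred queue.
\item Two groups share a link according to GPS, and each group consists of any number of queues with preemptive priorities.
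\end{itemize}
In each case the coupling between the pools may also be non work-conserving, as in \cite{G}. Under a stability condition, Theorem~\ref{main} expresses the joint transform of the $M$ workloads by means of transforms of smaller systems of the same class. After $M-2$ steps one reaches the known case of two queues. For three queues the result is a single formula (Corollary~\ref{three}).

We do not attack the balance equation directly. We attach to the workload vector a polytope, which is a product of two polytopes of the type studied by Stanley and Pitman \cite{SP}, and we follow the points of this polytope in time. They are born at arrival epochs and die on the boundary of the orthant. The key fact is that, while a point is alive, almost all the coupling is switched off: its coordinates move independently, except possibly for one pair. This pair leads to a scalar Riemann-Hilbert problem with a complex parameter. Moreover, the birth rate involves only systems with fewer queues.

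For one pool of two queues, this construction is a relative of Siegmund duality \cite{Siegmund} and of the last-in first-out reading of Bene\v{s}'s formula \cite{CN}. The parametrization of the kernel by busy period transforms is taken from \cite{CB,BI}. A second, more elementary result (Theorem~\ref{oldest}) allows any number of guaranteed rates, for a policy which depends on the ages of the jobs and is modelled on work stealing \cite{BL}.

Section~\ref{model} defines the model and collects some facts on single queues. The reduction to a killed process is carried out in Section~\ref{reduction}, and the Riemann-Hilbert problem is solved in Section~\ref{rhp}. Section~\ref{solution} gives the joint transform. The age-based policy is treated in Section~\ref{age}, and Section~\ref{conclusion} discusses the limits of the method. The two-queue solution is rederived in the Appendix.

\section{The model and preliminary results}
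\label{model}

\subsection{Service rates}

There are $M\geq 2$ queues. Jobs arrive at queue $j$ according to a Poisson process with rate $\lambda_j>0$, and their sizes are distributed as a random variable $\xi_j>0$. All arrival processes and sizes are independent, and $\rho_j=\lambda_j\E\xi_j<\infty$. We denote by $I_j(t)$ the work brought to queue $j$ during $(0,t]$ and by $W_j(t)$ its workload.

The pools are $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,M\}$, where $1\leq m<M$. We are given $a,b>0$ and capacities $c_j\geq0$ such that
$$
c_1>0,\qquad c_{m+1}>0,\qquad c_j=0\quad\text{for } j\notin\{1,m,m+1,M\}.
$$
In pool $A$, the capacity $c_1+a\ind_{\{B\text{ is empty}\}}$ goes to the nonempty queue with the smallest index. If the pool has more than one queue, the capacity $c_m$ goes to its nonempty queue with the largest index. The two capacities add up when they go to the same queue. Pool $B$ is served in the same way, with the capacities $c_{m+1}+b\ind_{\{A\text{ is empty}\}}$ and $c_M$.

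Let $c_A,c_B,\rho_A,\rho_B$ be the sums of the $c_j$ and $\rho_j$ over each pool. We assume that
\begin{equation}
\label{coupling}
ab<c_Ac_B\qquad\text{or}\qquad (a,b)=(c_B,c_A).
\end{equation}
The second case is the work-conserving one. The model of \cite{G} has $M=2$ and exponential job sizes, and its condition $\phi_1+\phi_2>1$ on the weights is equivalent to $ab<c_1c_2$. The three-queue system of the Introduction is the work-conserving case with $M=3$ and $m=2$.

The class is closed under \emph{merging}. If two adjacent queues of the same pool are regarded as one queue, with the sum of their inputs and of their capacities, we obtain a system of the same class with $M-1$ queues. The quantities $a,b,c_A,c_B,\rho_A,\rho_B$ are unchanged.

\subsection{Stability}

We assume that
\begin{equation}
\label{stab}
\begin{aligned}
\delta_A&:=c_B(c_A-\rho_A)+a(c_B-\rho_B)>0,\\
\delta_B&:=b(c_A-\rho_A)+c_A(c_B-\rho_B)>0.
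\end{aligned}
\end{equation}
This is the stability condition of \cite{G}. In the work-conserving case it reads $\rho_A+\rho_B<c_A+c_B$.

\begin{lemma}
Under Condition~\eqref{stab}, the empty state is positive recurrent.
\end{lemma}

\begin{proof}
By merging, it is enough to consider the vector $s=(s_A,s_B)$ of total workloads. Let $r(s)$ be the vector of service rates, $c=(c_A,c_B)$, $\rho=(\rho_A,\rho_B)$ and
$$
Q=\begin{pmatrix} bc_B&ab\\ ab&ac_A\end{pmatrix}.
$$
The vector $c-r(s)$ equals $0$ if $s_A,s_B>0$, $(c_A,-b)$ if $s_A=0<s_B$, and $(-a,c_B)$ if $s_B=0<s_A$. In each case $s^TQ(c-r(s))=0$, so that
$$
s^TQ(\rho-r(s))=-b\delta_As_A-a\delta_Bs_B .
$$
On the quadrant without the origin, $\Lambda(s)=(s^TQs)^{1/2}$ has a continuous gradient which is homogeneous of degree $0$. Its drift is therefore bounded and, by dominated convergence, equals $s^TQ(\rho-r(s))/\Lambda(s)+o(1)$ as $|s|\to\infty$. Foster's criterion thus applies outside a bounded set. From this set the origin is reached in bounded time if no job arrives, and the result follows.
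\end{proof}

From now on $(W(t),t\in\R)$ is the stationary workload process and $W=W(0)$. We want to compute
$$
P(\theta)=\E\, e^{-\theta\cdot W},\qquad \Re\theta_1>0,\dots,\Re\theta_M>0 .
$$
Removable singularities are always filled in by continuity.

\subsection{Roots of the one-dimensional kernels}

Set
$$
\eta_j(u)=\lambda_j\left(1-\E e^{-u\xi_j}\right),\qquad \psi_j(u)=c_ju-\eta_j(u),\qquad \eta(\theta)=\sum_{j=1}^M\eta_j(\theta_j).
$$
Suppose that $c_j>0$. We use the following classical facts \cite{Takacs}, which do not require $\rho_j<c_j$. For $\Re q>0$, the equation $\psi_j(u)=q$ has exactly one root $\Phi_j(q)$ with positive real part, and
$$
c_j\Phi_j(q)=q+\lambda_j\left(1-\E\left[e^{-qT_j};T_j<\infty\right]\right),
$$
where $T_j$ is a busy period of queue $j$ served alone at rate $c_j$. Hence $\Phi_j$ is analytic, extends continuously to $\Re q\geq 0$, and satisfies
\begin{equation}
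\label{Phibounds}
|c_j\Phi_j(q)-q|\leq 2\lambda_j,\qquad c_j\Re\Phi_j(q)\geq \Re q .
\end{equation}
We write $f[u,v]=(f(u)-f(v))/(u-v)$ for divided differences.

\begin{lemma}
\label{disc}
If $\Re q>0$ and $\Re v\geq0$, then $|\psi_j[\Phi_j(q),v]-c_j|<c_j$.
\end{lemma}

\begin{proof}
Let $u=\Phi_j(q)$. We have
$$
c_j-\psi_j[u,v]=\eta_j[u,v]=\lambda_j\E\int_0^{\xi_j}e^{-uy-v(\xi_j-y)}dy .
$$
The modulus of this quantity is at most $\eta_j(\Re u)/\Re u$. This is less than $c_j$, because $\psi_j(\Re u)\geq\Re\psi_j(u)=\Re q>0$.
\end{proof}

For $\Re q>0$, let $R^j_q$ be the operator which acts on the variable $\theta_j$ by
\begin{equation}
\label{defRj}
R^j_qf(\theta_j)=\frac{f(\theta_j)-f(\Phi_j(q))}{q-\psi_j(\theta_j)} .
\end{equation}
Let $Y_j(t)=x_j+I_j(t)-c_jt$ with $x_j>0$, and let $\tau$ be its hitting time of $0$. Then
\begin{equation}
\label{killed1}
\E\int_0^\tau e^{-qt-\theta_jY_j(t)}dt=R^j_qf(\theta_j)\qquad\text{for } f(u)=e^{-ux_j}.
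\end{equation}
Indeed, by Dynkin's formula the left-hand side multiplied by $q-\psi_j(\theta_j)$ equals $f(\theta_j)-\E[e^{-q\tau};\tau<\infty]$, and the last term is found by taking $\theta_j=\Phi_j(q)$.

\section{Reduction to a killed process}
\label{reduction}

Let $M\geq3$. After exchanging the pools if necessary, we have $m\geq2$. We distinguish \emph{Case I}, in which $B$ has at least two queues, and \emph{Case II}, in which $B=\{M\}$.

\subsection{A polytope attached to the workload}

Let $\cC=\{1,\dots,M\}\setminus\{m,M\}$. For $x\in\R^M$, let $S_k(x)$ be the sum of the $x_j$ over the indices $j\leq k$ which belong to the pool of $k$. For $w\in\R_+^M$, define
\begin{multline*}
\Pi(w)=\bigl\{x\in\R^M:\ S_m(x)=S_m(w),\ S_M(x)=S_M(w),\\
x_k>0\text{ and }S_k(x)<S_k(w)\text{ for all }k\in\cC\bigr\},
\end{multline*}
with the measure $dx=\prod_{k\in\cC}dx_k$. This set is contained in
$$
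\cO=(0,\infty)^M\quad\text{(Case I)},\qquad \cO=(0,\infty)^{M-1}\times[0,\infty)\quad\text{(Case II)}.
$$
It is nonempty if and only if $w_1>0$ and, in Case I, $w_{m+1}>0$. In Case II all its points satisfy $x_M=w_M$.

For $D\subset\cC$, put $\overline D=D\cup\{m,M\}$. For $k\in\cC$, let $k^+$ be the smallest element of $\overline D$ which is larger than $k$, and define
\begin{equation}
\label{defalpha}
\alpha_D(\theta)=\frac{(-1)^{|D|}}{\prod_{k\in\cC}(\theta_k-\theta_{k^+})},\qquad
\theta^D_k=\begin{cases}\theta_k,&k\in\overline D,\\ \theta_{k^+},&k\notin\overline D.\end{cases}
\end{equation}
Note that $\theta^\cC=\theta$. Moreover, $P(\theta^D)$ is the transform, at the point $(\theta_k)_{k\in\overline D}$, of the system with $|D|+2$ queues obtained by merging each queue $k\notin\overline D$ with queue $k+1$.

\begin{lemma}
\label{vertex}
For every $w\in\R^M_+$,
$$
J(w):=\int_{\Pi(w)}e^{-\theta\cdot x}dx=\sum_{D\subset\cC}\alpha_D(\theta)e^{-\theta^D\cdot w}.
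$$
\end{lemma}

\begin{proof}
This is an instance of Brion's formula \cite{Brion}, which we check directly. Both sides are products over the two pools, so it is enough to treat pool $A$. Put $y_0=0$ and $y_k=S_k(x)$. The exponent is
$$
-\theta_mS_m(w)-\sum_{k<m}(\theta_k-\theta_{k+1})y_k,
$$
and $y_k$ ranges from $y_{k-1}$ to $S_k(w)$. These limits are in increasing order, since $S_k(w)$ is nondecreasing in $k$.

Integrate over $y_{m-1},\dots,y_1$ in turn. Each integration gives one term for each limit. Consider the term in which the upper limit is chosen exactly for $k\in D$. When $y_k$ is integrated, the variables $y_l$ with $k<l<k^+$ have been set equal to $y_k$, so that its coefficient is $-(\theta_k-\theta_{k^+})$. We obtain the factor $1/(\theta_k-\theta_{k^+})$, with a minus sign if $k\in D$. At the final point, the mass $w_k$ of each $k\notin\overline D$ has been moved to $k^+$, so that $\theta\cdot x=\theta^D\cdot w$.
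\end{proof}

\subsection{Motion of the polytope}

For $x\in\cO$ we define a Markov process $Y$ starting from $x$. In Case I,
\begin{equation}
\label{free}
Y_j(t)=x_j+I_j(t)-c_jt
\end{equation}
for all $j$. In Case II, Equation~\eqref{free} holds for $1<j<M$, the coordinate $Y_M$ is the workload of a single queue with input $I_M$, service rate $c_M$ and initial value $x_M$, and
\begin{equation}
\label{pair}
Y_1(t)=x_1+I_1(t)-c_1t-a\int_0^t\ind_{\{Y_M(s)=0\}}ds .
\end{equation}
The process is killed at the time $\zeta$ when it leaves $\cO$.

\begin{lemma}
\label{motion}
Suppose that during $(s,t)$ no job arrives and the set of nonempty queues does not change. Move all the points of $\Pi(W(s))$ during this interval by the dynamics of $Y$. Then they are all translated by the same vector, and those which stay in $\cO$ form the set $\Pi(W(t-))$.
\end{lemma}

\begin{proof}
If $\Pi(W(s))$ is empty, so is $\Pi(W(t-))$, because an empty queue stays empty. Otherwise queue $1$, and in Case I queue $m+1$, are nonempty during $(s,t)$. In Case I neither pool is then sped up. In Case II queue $M$ is not sped up, so that $Y_M=W_M$ for all points. In both cases, the coordinate $x_1$ of every point decreases by the amount $d_1$ of work done by the first server of pool $A$, and $x_m$ decreases by $d_m=c_m(t-s)$. The other coordinates in $A$ do not move.

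Let $l$ be the last nonempty queue of pool $A$. For $k<l$, both $S_k(x)$ and $S_k(W)$ decrease by $d_1$, so that the inequality $S_k(x)<S_k(W)$ holds at both ends of the interval or at neither. Both totals $S_m(x)$ and $S_m(W)$ decrease by $d_1+d_m$. For $l\leq k<m$ we have $S_k(W)=S_m(W)$ throughout, so that the inequality $S_k(x)<S_k(W)$ holds automatically for every $x\in\cO$ with the right total. The same argument applies to pool $B$ in Case I.

Finally, the coordinates are nonincreasing, so a path which ends in $\cO$ lies in $\cO$ all the time. Hence a point of $\cO$ belongs to $\Pi(W(t-))$ if and only if it is the translate of a point of $\Pi(W(s))$.
\end{proof}

When a job of size $\xi$ arrives at queue $j$, the points move by $\xi e_j$, where $e_j$ is the $j$th unit vector. By definition $\Pi(w)+\xi e_j\subset\Pi(w+\xi e_j)$. We say that the remaining points of $\Pi(w+\xi e_j)$ are \emph{born} at this arrival. The mean birth measure $\nu$ on $\cO$ is defined by
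$$
\int h\,d\nu=\sum_{j=1}^M\lambda_j\,\E\int_{\Pi(W+\xi_je_j)\setminus(\Pi(W)+\xi_je_j)}h(x)\,dx ,
$$
where $\xi_j$ is independent of $W$.

\begin{proposition}
\label{occupation}
Let $\Re\theta_j>0$ for all $j$. The integral $\int e^{-\theta\cdot x}\nu(dx)$ converges absolutely and equals
\begin{equation}
\label{defsigma}
\sigma(\theta):=\sum_{D\subsetneq\cC}\alpha_D(\theta)\left(\eta(\theta)-\eta(\theta^D)\right)P(\theta^D).
\end{equation}
Moreover, with absolute convergence,
\begin{equation}
\label{occ}
\sum_{D\subset\cC}\alpha_D(\theta)P(\theta^D)=\int\nu(dx)\int_0^\infty\E_x\left[e^{-\theta\cdot Y(t)};t<\zeta\right]dt .
\end{equation}
\end{proposition}

\begin{proof}
Write $|x|=\sum_jx_j$. On $\Pi(w)$ we have $|x|=|w|$, and the volume of $\Pi(w)$ is at most $|w|^{M-2}$. Hence $\int_{\Pi(w)}|e^{-\theta\cdot x}|dx$ is bounded in $w$, which gives the first convergence. By Lemma~\ref{vertex},
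\begin{align*}
\int e^{-\theta\cdot x}\nu(dx)&=\sum_j\lambda_j\E\left[J(W+\xi_je_j)-e^{-\theta_j\xi_j}J(W)\right]\\
&=\sum_{D\subset\cC}\alpha_D(\theta)P(\theta^D)\sum_j\left(\eta_j(\theta_j)-\eta_j(\theta^D_j)\right).
\end{align*}
The term $D=\cC$ vanishes, and we obtain Equation~\eqref{defsigma}.

Almost surely the system is empty at some time $t_0<0$. The interval $[t_0,0]$ consists of finitely many arrival epochs and intervals as in Lemma~\ref{motion}. By induction along them, $\Pi(W(0))$ is the disjoint union, over the arrivals before time $0$, of the current positions of the surviving points born at these arrivals. All motions are translations and so preserve $dx$. Therefore $J(W(0))$ is the sum over past arrivals of the integral, over the points born at the arrival, of $e^{-\theta\cdot(\text{position at time }0)}$ times the indicator of survival.

Let $\theta$ be real and take expectations. Given the past up to an arrival at time $-t$, a point born at $x$ contributes $\E_x[e^{-\theta\cdot Y(t)};t<\zeta]$. By the compensation formula for Poisson arrivals, the pairs $(t,x)$ have the mean measure $dt\,\nu(dx)$. This gives Equation~\eqref{occ}, both sides being equal to $\E J(W)<\infty$. For complex $\theta$ the same computation is valid, since all terms are dominated by those for $\Re\theta$.
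\end{proof}

The unknown $P(\theta)$ appears on the left of Equation~\eqref{occ}, but not in the transform~\eqref{defsigma} of $\nu$. It remains to compute the time integral in Equation~\eqref{occ}.

\section{The associated Riemann-Hilbert problem}
\label{rhp}

The coordinates of $Y$ are independent, except for the pair $(Y_1,Y_M)$ in Case II. In this section we find the analogue of Equation~\eqref{killed1} for this pair.

\subsection{Functional equation}

Fix $q$ with $\Re q>0$. Let $\tau$ be the time at which $Y_1$ hits $0$. For $\Re u>0$ and $\Re v>0$, set $f(u,v)=e^{-ux_1-vx_M}$ and
\begin{gather*}
R(u,v)=\E\int_0^\tau e^{-qt-uY_1(t)-vY_M(t)}dt,\\
U(u)=\E\int_0^\tau e^{-qt-uY_1(t)}\ind_{\{Y_M(t)=0\}}dt,\qquad
V(v)=\E\left[e^{-q\tau-vY_M(\tau)};\tau<\infty\right].
\end{gather*}
These functions are analytic and bounded. Since $Y_1(\tau)=0$, Dynkin's formula gives
\begin{equation}
\label{fund}
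(q-\psi_1(u)-\psi_M(v))R(u,v)=f(u,v)-V(v)+(au-c_Mv)U(u).
\end{equation}

The function $u\mapsto\psi_1(u)+\psi_M(au/c_M)$ has the same form as the $\psi_j$, with capacity $c_1+a$. It therefore takes the value $q$ at a unique point $u_*$ with $\Re u_*>0$. Put
$$
v_*=au_*/c_M,\qquad z_*=\psi_1(u_*)=q-\psi_M(v_*),\qquad f_*=f(u_*,v_*).
$$
Equation~\eqref{fund} at $(u_*,v_*)$ gives $V(v_*)=f_*$. By uniqueness of the roots,
\begin{equation}
\label{special}
\Phi_1(z_*)=u_*\ \text{ if }\Re z_*>0,\qquad \Phi_M(q-z_*)=v_*\ \text{ if }\Re z_*<\Re q .
\end{equation}

Let $\Sigma$ be the strip $0<\Re z<\Re q$. For $z\in\Sigma$, the kernel of Equation~\eqref{fund} vanishes at $(\Phi_1(z),\Phi_M(q-z))$, so that
\begin{multline}
\label{RH}
V(\Phi_M(q-z))-\bigl(a\Phi_1(z)-c_M\Phi_M(q-z)\bigr)U(\Phi_1(z))\\
=f(\Phi_1(z),\Phi_M(q-z)).
\end{multline}
The first unknown function is analytic for $\Re z<\Re q$ and the second one for $\Re z>0$. This is a Riemann-Hilbert problem on any vertical line in $\Sigma$.

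\subsection{Factorization and solution}

Let $g$ be analytic in $\Sigma$, and $O(1/|z|)$ at infinity in every closed substrip. Define
\begin{equation}
\label{proj}
[g]_\pm(z)=\mp\frac1{2i\pi}\int_{\gamma-i\infty}^{\gamma+i\infty}\frac{g(s)}{s-z}\,ds ,
\end{equation}
where $0<\gamma<\Re q$, with $\gamma<\Re z$ for $[g]_+$ and $\gamma>\Re z$ for $[g]_-$. By Cauchy's theorem, $[g]_+$ is well defined and analytic for $\Re z>0$, so is $[g]_-$ for $\Re z<\Re q$, and $g=[g]_++[g]_-$ in $\Sigma$. The Cauchy-Schwarz inequality gives
\begin{equation}
\label{CS}
|[g]_\pm(z)|\leq C_\gamma|\Re z-\gamma|^{-1/2}.
\end{equation}

\begin{lemma}
\label{factor}
The function
$$
N(z)=\frac{a\Phi_1(z)-c_M\Phi_M(q-z)}{z-z_*}
$$
is analytic and has positive real part in $\Sigma$. With $N_\infty=1+a/c_1$, it factorizes as $N=N_+N_-$, where
$$
N_+=N_\infty\exp\,[\log(N/N_\infty)]_+,\qquad N_-=\exp\,[\log(N/N_\infty)]_- .
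$$
For $0<\gamma<\Re q$, the functions $N_+^{\pm1}$ are bounded on $\Re z\geq\gamma$, and $N_-^{\pm1}$ are bounded on $\Re z\leq\gamma$.
\end{lemma}

\begin{proof}
Since $au_*=c_Mv_*$, the numerator equals $a(\Phi_1(z)-u_*)-c_M(\Phi_M(q-z)-v_*)$. Also,
$$
z-z_*=\psi_1(\Phi_1(z))-\psi_1(u_*)=\psi_M(v_*)-\psi_M(\Phi_M(q-z)).
$$
Hence
$$
N(z)=\frac{a}{\psi_1[\Phi_1(z),u_*]}+\frac{c_M}{\psi_M[\Phi_M(q-z),v_*]} .
$$
By Lemma~\ref{disc}, both denominators have positive real part. This proves the first claim, and shows that the principal value of $\log(N/N_\infty)$ is analytic in $\Sigma$. By Equation~\eqref{Phibounds} the numerator of $N$ is $N_\infty z+O(1)$, so this logarithm is $O(1/|z|)$. The other claims follow from Equations~\eqref{proj} and~\eqref{CS}.
\end{proof}

Thus, once the factor $z-z_*$ is removed, the problem has index $0$ for every $q$ and all loads.

\begin{proposition}
\label{solRH}
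Let
\begin{equation}
\label{defg}
g(z)=\frac{f(\Phi_1(z),\Phi_M(q-z))-f_*}{(z-z_*)N_-(z)} .
\end{equation}
Then
\begin{align}
U(u)&=-\frac{[g]_+(z)}{N_+(z)}, && z=\psi_1(u), &&\text{if }\Re\psi_1(u)>0,\label{solU}\\
V(v)&=f_*+(z-z_*)N_-(z)[g]_-(z), && z=q-\psi_M(v), &&\text{if }\Re\psi_M(v)>0.\label{solV}
\end{align}
The remaining values reduce to these by
\begin{equation}
\label{other}
U(u)=\frac{V(\hat v)-f(u,\hat v)}{au-c_M\hat v},\qquad V(v)=f(\hat u,v)+(a\hat u-c_Mv)U(\hat u),
\end{equation}
where $\hat v=\Phi_M(q-\psi_1(u))$ if $\Re\psi_1(u)\leq0$, and $\hat u=\Phi_1(q-\psi_M(v))$ if $\Re\psi_M(v)\leq0$.
\end{proposition}

\begin{proof}
If $z_*\in\Sigma$, it is a removable singularity of $g$ by Equation~\eqref{special}. Since $f$ is bounded, $[g]_\pm$ are defined. Similarly, since $V(v_*)=f_*$, the function
$$
h(z)=\frac{V(\Phi_M(q-z))-f_*}{(z-z_*)N_-(z)}
$$
is analytic for $\Re z<\Re q$. Equation~\eqref{RH} can be written as
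$$
h(z)-[g]_-(z)=N_+(z)U(\Phi_1(z))+[g]_+(z),\qquad z\in\Sigma .
$$
The left-hand side is analytic for $\Re z<\Re q$, is bounded for $\Re z\leq\Re q/2$, and tends to $0$ as $z\to-\infty$. The right-hand side is analytic for $\Re z>0$ and bounded for $\Re z\geq\Re q/2$. By Liouville's theorem both sides vanish. This gives Equations~\eqref{solU} and~\eqref{solV}, because $\Phi_j(\psi_j(u))=u$ when $\Re u>0$ and $\Re\psi_j(u)>0$.

The relations~\eqref{other} are Equation~\eqref{fund} at the zeros $(u,\hat v)$ and $(\hat u,v)$ of the kernel. The denominator $au-c_M\hat v$ can vanish only at $u=u_*$. Finally, $\psi_M(\hat v)$ and $\psi_1(\hat u)$ have positive real part, so that $V(\hat v)$ and $U(\hat u)$ are given by Equations~\eqref{solV} and~\eqref{solU}.
\end{proof}

Equations~\eqref{defg}--\eqref{other} are linear in $f$. They make sense for every analytic function $f$ which is bounded on each set $\{\Re u\geq\kappa,\ \Re v\geq\kappa\}$ with $\kappa>0$. For such a function we define $U$ and $V$ by these equations, and set
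\begin{equation}
\label{defR1M}
R_q^{1,M}f(\theta_1,\theta_M)=\frac{f(\theta_1,\theta_M)-V(\theta_M)+(a\theta_1-c_M\theta_M)U(\theta_1)}{q-\psi_1(\theta_1)-\psi_M(\theta_M)} .
\end{equation}
For $f(u,v)=e^{-ux_1-vx_M}$ this equals $R(\theta_1,\theta_M)$, by Equation~\eqref{fund}.

\section{The joint workload transform}
\label{solution}

Let $K^1_q,\dots,K^n_q$ be the following operators, which act on different variables:
\begin{itemize}
\item in Case I, the operators $R^j_q$ for which $c_j>0$, so that $2\leq n\leq 4$;
\item in Case II, the operator $R^{1,M}_q$, together with $R^m_q$ if $c_m>0$, so that $n\leq 2$.
\end{itemize}
Put $\eta_0(\theta)=\sum_{j:\,c_j=0}\eta_j(\theta_j)$ and
\begin{equation}
\label{defG}
Gf(\theta)=\lim_{\varepsilon\downarrow0}\frac1{(2\pi)^{n-1}}\int_{\R^{n-1}}\left(K^1_{q_1}\cdots K^n_{q_n}f\right)(\theta)\,dy_1\cdots dy_{n-1},
\end{equation}
where
$$
q_l=\frac{\eta_0(\theta)+\varepsilon}{n}+iy_l,\qquad y_1+\dots+y_n=0 .
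$$
For $n=1$ there is no integral. We can now state the main result.

\begin{theorem}
\label{main}
Consider the two-pool system of Section~\ref{model} with $M\geq3$ queues, labelled so that $m\geq2$, under Conditions~\eqref{coupling} and~\eqref{stab}. If $\Re\theta_j>0$ for all $j$, then
\begin{equation}
\label{mainformula}
P(\theta)=\prod_{k\in\cC}(\theta_{k+1}-\theta_k)\,\Biggl(G\sigma(\theta)-\sum_{D\subsetneq\cC}\alpha_D(\theta)P(\theta^D)\Biggr),
\end{equation}
where $\alpha_D$, $\sigma$ and $G$ are given by Equations~\eqref{defalpha}, \eqref{defsigma} and~\eqref{defG}. The integral defining $G\sigma$ converges absolutely and the limit exists.

The right-hand side involves only the transforms of merged systems with fewer than $M$ queues. Hence $P$ is obtained in $M-2$ steps from the two-queue transform of Proposition~\ref{two} in the Appendix.
\end{theorem}

\begin{proof}
Since $1/\alpha_\cC(\theta)=\prod_{k\in\cC}(\theta_{k+1}-\theta_k)$, we have to show that the right-hand side of Equation~\eqref{occ} equals $G\sigma(\theta)$. By dominated convergence, it is the limit as $\varepsilon\downarrow0$ of $\int H_\varepsilon\,d\nu$, where
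$$
H_\varepsilon(x)=\int_0^\infty e^{-\varepsilon t}\,\E_x\left[e^{-\theta\cdot Y(t)};t<\zeta\right]dt .
$$

Let the superscript $(l)$ denote the one or two coordinates on which $K^l$ acts, and let $(0)$ denote the coordinates with $c_j=0$. The processes $Y^{(0)},\dots,Y^{(n)}$ are independent. The first one is nondecreasing and never causes killing. Thus $\zeta=\min(\tau_1,\dots,\tau_n)$, where $\tau_l$ is the hitting time considered for $Y^{(l)}$ in Equation~\eqref{killed1} or in Section~\ref{rhp}. With $\omega=(\eta_0(\theta)+\varepsilon)/n$, which has positive real part, we obtain
$$
H_\varepsilon(x)=e^{-\theta^{(0)}\cdot x^{(0)}}\int_0^\infty\prod_{l=1}^nh_l(t)\,dt,
$$
where
$$
h_l(t)=e^{-\omega t}\,\E_x\left[e^{-\theta^{(l)}\cdot Y^{(l)}(t)};t<\tau_l\right].
$$
By Equations~\eqref{killed1} and~\eqref{defR1M}, the Fourier transform $\hat h_l(y)=\int_0^\infty e^{-iyt}h_l(t)dt$ is the result of applying $K^l_{\omega+iy}$ to $e^{-\theta^{(l)}\cdot x^{(l)}}$.

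We next bound these transforms. Let $\bar c=a+\sum_jc_j$, and choose $\kappa>0$ smaller than all $\Re\theta_j$ and than $\Re\omega/(2\bar c)$. Before $\tau_l$ we have $Y^{(l)}(t)\geq0$ and $|Y^{(l)}(t)|\geq|x^{(l)}|-\bar ct$, so that
$$
|h_l(t)|\leq e^{-\kappa|x^{(l)}|-t\Re\omega/2}.
$$
Hence the $L^\infty$ and $L^2$ norms of $\hat h_l$ are at most $Ce^{-\kappa|x^{(l)}|}$, where $C$ does not depend on $x$. If $n\geq3$, all operators are of the form~\eqref{defRj}, and Equation~\eqref{Phibounds} gives in addition $|\hat h_l(y)|\leq Ce^{-\kappa|x^{(l)}|}/(1+|y|)$. For every $n\geq 2$ we therefore have
\begin{equation}
\label{norm}
\|\hat h_l\|_{L^{n/(n-1)}}\leq Ce^{-\kappa|x^{(l)}|}.
\end{equation}

For $n\geq2$, Parseval's formula for a product of $n$ functions reads
$$
\int_0^\infty\prod_{l=1}^nh_l(t)\,dt=\frac1{(2\pi)^{n-1}}\int_{y_1+\dots+y_n=0}\ \prod_{l=1}^n\hat h_l(y_l)\,dy_1\cdots dy_{n-1}.
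$$
It holds whenever all $\hat h_l$ belong to $L^{n/(n-1)}$, since both sides are continuous for these norms, by the Hausdorff-Young and Young inequalities respectively. Young's inequality also bounds the integral of the modulus by the product of the norms~\eqref{norm}. For $n=1$ the formula is trivial.

By Proposition~\ref{occupation}, $\int e^{-\kappa|x|}\nu(dx)<\infty$ for every $\kappa>0$. We may thus integrate with respect to $\nu$ under the integral over $y$. The operators $K^l_q$ also commute with this integration. Indeed, they consist of evaluations at points whose real parts are bounded away from $0$, and of the absolutely convergent integrals~\eqref{proj} of such evaluations, along lines which can be chosen to avoid $z_*$. Since $\int e^{-\theta\cdot x}\nu(dx)=\sigma(\theta)$, we conclude that $\int H_\varepsilon\,d\nu$ is the expression under the limit in Equation~\eqref{defG} for $f=\sigma$.
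\end{proof}

If some $c_j$ vanishes, which is always the case when $M\geq5$, then $\Re\eta_0(\theta)>0$ and the proof applies directly with $\varepsilon=0$. For three queues the recursion has only one step.

\begin{corollary}
\label{three}
Consider three queues with guaranteed rates $c_1,c_2,c_3>0$, in which all unused capacity goes to the nonempty queue with the smallest index. Assume that $\rho_1+\rho_2+\rho_3<c_1+c_2+c_3$. Let $\bar P$ be the transform of the two-queue GPS system $(W_1+W_2,W_3)$, given by Proposition~\ref{two}. Then
\begin{equation}
\label{threeformula}
P(\theta)=\bar P(\theta_2,\theta_3)+\frac{\theta_2-\theta_1}{2\pi}\lim_{\varepsilon\downarrow0}\int_\R\left(R^{1,3}_{\varepsilon+iy}f_{\varepsilon-iy}\right)(\theta_1,\theta_3)\,dy,
\end{equation}
where $R^{1,3}_q$ is given by Equation~\eqref{defR1M} with $a=c_3$, and
$$
f_q(u,v)=\frac{\eta_1[u,\theta_2]\,\bar P(\theta_2,v)-\eta_1[u,\Phi_2(q)]\,\bar P(\Phi_2(q),v)}{q-\psi_2(\theta_2)} .
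$$
Under Condition~\eqref{stab}, Equation~\eqref{threeformula} also holds for the non work-conserving couplings $ab<(c_1+c_2)c_3$, with the corresponding $a$ and $\bar P$.
\end{corollary}

\begin{proof}
We are in Case II with $\cC=\{1\}$, $n=2$ and $\eta_0=0$. We have $\theta^\emptyset=(\theta_2,\theta_2,\theta_3)$ and $\alpha_\emptyset=1/(\theta_1-\theta_2)$. Hence $\sigma(\theta)=\eta_1[\theta_1,\theta_2]\bar P(\theta_2,\theta_3)$ and $f_q=R^2_q\sigma$.
\end{proof}

Suppose that the job sizes at queue $j$ are exponential with mean $1/\mu_j$, and that each queue is served in order of arrival. Given the numbers $X_1,\dots,X_M$ of jobs, the residual sizes are independent and exponential. The joint generating function, which is the object computed in \cite{G} for $M=2$, is then
$$
\E\prod_{j=1}^Mz_j^{X_j}=P\left(\mu_1\frac{1-z_1}{z_1},\dots,\mu_M\frac{1-z_M}{z_M}\right),\qquad 0<z_j<1 .
$$

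\section{An arbitrary number of guaranteed rates}
\label{age}

In Theorem~\ref{main} at most four queues have a guaranteed rate. This restriction can be removed if the policy may use the ages of the jobs. We keep the same inputs and let $c_1,\dots,c_M>0$ be arbitrary. Server $j$ works at rate $c_j$, preemptively, on the newest job of queue $j$. If this queue is empty, it works on the oldest job in the whole system. Rates add up when several servers work on the same job.

This policy is work-conserving and gives each nonempty queue $j$ at least the rate $c_j$. For $M=2$ its workloads are those of GPS. For $M\geq3$ it is not a coupled processor model. We assume that $\rho=\sum_j\rho_j$ is less than $c=\sum_jc_j$. The total workload is that of an $M/G/1$ queue, so its stationary version $S$ has the transform
\begin{equation}
\label{PK}
P_0(u)=\frac{(c-\rho)u}{\sum_j\psi_j(u)} .
\end{equation}

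Let $Z_j(t)$ be the workload, and $L_j(t)$ the cumulative unused capacity, of queue $j$ when it starts empty and is served alone at rate $c_j$. Their joint law is classical, and follows from Dynkin's formula like Equation~\eqref{killed1}:
$$
\int_0^\infty e^{-qt}\,\E e^{-uZ_j(t)-vL_j(t)}dt=\frac{\Phi_j(q)-u}{(\Phi_j(q)+v)(q-\psi_j(u))} .
$$

\begin{theorem}
\label{oldest}
Assume that $\rho<c$. Let $S$, the sizes $\xi_j$ and the $M$ processes $(Z_j,L_j)$ be independent, and put $L=\sum_kL_k$. Under the above policy, the stationary workload vector satisfies, for every measurable $h\geq0$,
\begin{multline*}
\E h(W)=\Bigl(1-\frac\rho c\Bigr)h(0)\\
+\sum_{j=1}^M\lambda_j\int_0^\infty\E\Bigl[h\bigl(Z(t)+(S+\xi_j-L(t))e_j\bigr);\ S+L_j(t)\leq L(t)<S+\xi_j\Bigr]dt .
\end{multline*}
\end{theorem}

\begin{proof}
Tag a job of size $\xi_j$ which arrives at queue $j$ and finds the total work $S$, and count time from its arrival. As long as it is present, no later job is the oldest one. The later jobs of queue $k$ are therefore served only by server $k$, which prefers them to all other jobs. Their workload is thus $Z_k(t)$, and server $k$ has given the amount $L_k(t)$ to the tagged job and to older jobs.

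Server $j$ gives this amount to the tagged job. Every other server gives it to older jobs while there are any, and afterwards to the tagged job. With $L'=L-L_j$, the older work is therefore $(S-L'(t))^+$, and the residual size of the tagged job is
$$
\xi_j-L_j(t)-(L'(t)-S)^+ .
$$
This expression is nonincreasing, so the job is present exactly as long as it is positive. Hence the job is the oldest one present at time $t$ if and only if $L'(t)\geq S$ and $L(t)<S+\xi_j$. In that case the workload vector is $Z(t)+(S+\xi_j-L(t))e_j$.

In the stationary system at time $0$, either there is no job, which has probability $1-\rho/c$, or exactly one past arrival is the oldest job. Summing over past arrivals by the compensation formula gives the result.
\end{proof}

\section{Conclusion}
\label{conclusion}

We have computed the stationary joint workload transform of two coupled pools of queues. The solution needs no boundary value problem in several complex variables. The points of the polytope $\Pi(W)$ move almost independently, and the only interaction which survives is resolved by a scalar Riemann-Hilbert problem of index $0$.

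The method uses two features of the model: the class is closed under merging, and a pool directs all borrowed capacity to one of its ends. If this capacity is split between both ends, then $Y_1$ and $Y_m$ both depend on $Y_M$ in Case II, and the factorization in the proof of Theorem~\ref{main} is lost. In particular, we do not solve GPS with proportional redistribution among three queues, nor the analogue of Corollary~\ref{three} with four positive guaranteed rates.

\appendix

\section{The system with two queues}

The case $M=2$ is known \cite{CB,BI}. We derive it in the form needed for the recursion. If $\delta=c_1c_2-ab>0$, put
$$
\beta_1=c_1(c_2+b)/\delta,\qquad \beta_2=c_2(c_1+a)/\delta .
$$
For $z\in i\R$, let $k_1=\psi_1[\Phi_1(z),0]$, $k_2=\psi_2[\Phi_2(-z),0]$ and
$$
\ell(z)=\log\frac{c_1k_2+bk_1}{\beta_1}-\log\frac{ak_2+c_2k_1}{\beta_2},
$$
with principal values. Define $[\ell]_\pm$ by Equation~\eqref{proj} with $\gamma=0$.

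\begin{proposition}
\label{two}
Let $M=2$ and assume Condition~\eqref{stab}.

\textup{(i)} If $(a,b)=(c_2,c_1)$, then
$$
P(\theta)=P_0(\theta_2)+(\theta_2-\theta_1)G\sigma(\theta),\qquad \sigma(\theta)=\eta_1[\theta_1,\theta_2]P_0(\theta_2).
$$
Here $P_0$ is given by Equation~\eqref{PK}, and $G$ by Equation~\eqref{defG} with $n=2$, $K^l=R^l$ and $\eta_0=0$.

\textup{(ii)} If $ab<c_1c_2$, then
\begin{equation}
\label{fund2}
(\psi_1(\theta_1)+\psi_2(\theta_2))P(\theta)=(c_2\theta_2-a\theta_1)F_1(\theta_1)+(c_1\theta_1-b\theta_2)F_2(\theta_2),
\end{equation}
where, for $\Re z>0$,
\begin{equation}
\label{F12}
F_1(\Phi_1(z))=p_0\beta_1e^{[\ell]_+(z)},\qquad F_2(\Phi_2(z))=p_0\beta_2e^{-[\ell]_-(-z)} .
\end{equation}
The constant $p_0$ is the probability that the system is empty, and it is determined by $P(0+,0+)=1$.
\end{proposition}

Equation~\eqref{F12} gives $F_1(\theta_1)$ when $\Re\psi_1(\theta_1)>0$. When $\Re\psi_1(\theta_1)<0$, its value is read from Equation~\eqref{fund2} at $\theta_2=\Phi_2(-\psi_1(\theta_1))$, where the left-hand side vanishes. The remaining values follow by continuity, and the same applies to $F_2$.

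\begin{proof}
(i) The two queues form a single pool with the constant capacities $c_1$ and $c_2$. The arguments of Section~\ref{reduction} and the proof of Theorem~\ref{main} apply as in Case I, with pool $B$ deleted and $\cC=\{1\}$. The merged system is a single queue, whose transform is $P_0$.

(ii) Stationarity gives
$$
(\psi_1(\theta_1)+\psi_2(\theta_2))P(\theta)=\E\Bigl[e^{-\theta\cdot W}\sum_j\theta_j(c_j-r_j(W))\Bigr],
$$
where $r_j$ is the service rate of queue $j$. As in \cite{G}, the contribution of the empty state can be absorbed into the other two boundary terms, because
$$
c_1\theta_1+c_2\theta_2=\beta_1(c_2\theta_2-a\theta_1)+\beta_2(c_1\theta_1-b\theta_2).
$$
This yields Equation~\eqref{fund2} on the closed half-planes, with
$$
F_j(u)=\E\left[e^{-uW_j};W_j>0=W_{3-j}\right]+p_0\beta_j .
$$

The functions $k_1,k_2$ are continuous on $i\R$, and $|k_j-c_j|\leq c_j$ by Lemma~\ref{disc}. So $\Re k_j>0$ unless $k_j=0$. Since $k_1\Phi_1(z)=z$ and $k_2\Phi_2(-z)=-z$, they do not vanish for $z\neq0$. Condition~\eqref{stab} implies $\rho_j<c_j$ for at least one $j$, and then $k_j=c_j-\rho_j>0$ at $z=0$. Hence $\ell$ is continuous on $i\R$. By Equation~\eqref{Phibounds}, $k_j=c_j+O(1/|z|)$, so that $\ell(z)=O(1/|z|)$.

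Equation~\eqref{fund2} at $(\Phi_1(z),\Phi_2(-z))$ and the Plemelj formula now give, almost everywhere on $i\R$,
\begin{equation}
\label{glue}
\beta_1^{-1}F_1(\Phi_1(z))\,e^{-[\ell]_+(z)}=\beta_2^{-1}F_2(\Phi_2(-z))\,e^{[\ell]_-(z)} .
\end{equation}
Map the right half-plane onto the unit disk by a M\"obius transformation. Then $\ell$ becomes a continuous function on the circle, and $[\ell]_\pm$ become its two Riesz projections, up to additive constants. By Zygmund's theorem \cite[Chapter III]{Garnett}, the conjugate function $\tilde h$ of a continuous function $h$ satisfies $\exp(p|\tilde h|)\in L^1$ for every $p>0$. Since $F_1$ and $F_2$ are bounded, the two sides of Equation~\eqref{glue} belong to the Hardy spaces $H^2$ of the disk and of its exterior, respectively. They are therefore equal to the same constant. Letting $z\to+\infty$ shows that this constant is $p_0$.
\end{proof}

\end{document}
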